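\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Stackelberg Sign Conditions and the Regularity of\\ Isaacs Equations with LQ Hamiltonians}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum leader-follower stochastic differential games with affine dynamics, a quadratic running cost and a terminal cost with Lipschitz gradient. The coefficients are deterministic and H\"older continuous, the noise is uniformly nondegenerate, and there are no mean-field terms. We ask whether a solution of the Isaacs equation is classical once its Hessian is bounded and satisfies the sign conditions that Aberkane and Dragan impose on the Riccati solution. We first prove this in two cases: when the follower's control enters only one component of the noise, and when the Hessian of the terminal cost lies between two matrices for which their feedback convexity and concavity conditions hold. We then show that it is false in general, by constructing a game with constant coefficients in dimension $12$.
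\end{abstract}

\section{Introduction}
Zero-sum linear quadratic (LQ) stochastic differential games lead to Riccati equations whose quadratic term has no definite sign. Their global solvability was obtained in \cite{Sun,SWWu} under uniform convexity/concavity, and the leader-follower game was studied in \cite{SWWen}. Aberkane and Dragan \cite{AD} work with the sign conditions that fit a leader-follower structure: the effective weight of the follower's control is positive and its Schur complement is negative. They prove that a global solution with these signs exists if and only if two conditions hold. Condition C1 asks for a feedback of the follower that makes the cost uniformly concave, and C2 for a feedback of the leader that makes it uniformly convex.

The Riccati solution is the Hessian of the value function. The sign conditions therefore make sense for any solution of the Isaacs equation, whether or not the terminal cost is quadratic. They allow one to define the equilibrium feedback, which depends on the Hessian because the controls enter the diffusion. \emph{Do the sign conditions also force a bounded Hessian to be continuous?}

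For one player and nondegenerate noise they do, by the Evans--Krylov theorem \cite{Evans,Krylov}. Classical solutions of one-player problems with smooth convex costs are obtained in \cite{BHTY,LiYu}. With two players the equation is neither convex nor concave. Estimates are known for the minimum of a convex and a concave elliptic operator \cite{CC}, for twisted Monge--Amp\`ere equations \cite{SW}, and for the sum of a convex and a concave elliptic operator \cite{Collins}. The last structure appears when the players act on different noises and have separate costs. For partial regularity, see \cite{GH}. In the other direction, nonclassical solutions of uniformly elliptic equations were found in dimension $12$ \cite{NV}, in dimension $5$ \cite{NTV}, where the equation is also written in Isaacs form, and recently in dimension $4$ \cite{Four}. Those constructions fit the operator to the singular function. An LQ Hamiltonian is much more rigid, being a rational function of the Hessian of a special form. To our knowledge, neither a general regularity theorem nor a nonclassical solution was known for this class under the sign conditions.

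We assume H\"older continuous deterministic coefficients, uniformly nondegenerate noise and a terminal cost $g$ with Lipschitz gradient. We omit the mean-field terms of \cite{AD}, which do not enter its first Riccati equation. For solutions with bounded Hessian we obtain the following.
\begin{itemize}
\item[i)] If the follower's control enters only one component of the noise, the sign conditions imply that the solution is classical. The leader may act on every component, including that one (\textbf{Theorem \ref{T.reg}} a)).
\item[ii)] Suppose $G_-\le D^2g\le G_+$, where C1 holds for $G_+$ and C2 for $G_-$. Then, for any number of controlled noises, the game has a classical value function satisfying the sign conditions, and its equilibrium has a state-feedback representation (\textbf{Theorems \ref{T.game}} and \textbf{\ref{T.reg}} b)).
\item[iii)] The sign conditions alone do not suffice. There is a driftless game in $\R^{12}$, with constant coefficients and running cost $\frac12(|u_2|^2-|u_1|^2)$, whose solution satisfies them uniformly and is not twice differentiable at the origin. In this game C1 and C2 hold for every single value of $D^2g$ (\textbf{Theorem \ref{T.sing}}, our main result).
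\end{itemize}

Items i) and ii) rest on a shifted Legendre transform, which turns the Isaacs equation into a Bellman equation. The use of such transforms to uncover convexity comes from \cite{CY,SW} and from robust utility maximization \cite{HS}. At the level of Riccati equations, subtracting the follower's solution is an idea of \cite{SWWen}. For iii) we look for a solution that is homogeneous of degree two, as in \cite{NV,NTV}. We start from a classical isoparametric quartic \cite{Nomizu} in place of a cubic, and make the operator exactly LQ by a fixed point argument.

Section 2 describes the game and constructs its value. Section 3 contains the regularity theorem and the counterexample, and Section 4 lists what remains open. Two technical lemmas are proved in the Appendix.

\noindent\textbf{Notations}. $\mathcal S_n$ is the space of symmetric $n\times n$ matrices. $D$ and $D^2$ are derivatives in the space variable, and $C^{1,1}$ means that the gradient is globally Lipschitz. $L^2_w([s,t];\R^m)$ is the Hilbert space of square integrable progressive processes, with norm $\|\cdot\|$. The constant $C$ may change from line to line.

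\section{The game}
Let $w$ be an $r$-dimensional Wiener process with augmented filtration $\{\mathcal F_t\}$. The state $x(t)\in\R^n$ satisfies $x(s)=\xi$ and
\begin{equation}\label{state}
dx=(A_0x+B_0u)\,dt+\sum_{j=1}^r\sigma_j(t,x,u)\,dw_j,\qquad \sigma_j(t,x,u)=A_j(t)x+B_j(t)u+d_j(t).
\end{equation}
The control is $u=(u_1,u_2)\in L^2_w([s,T];\R^m)$, $m=m_1+m_2$, and we write $B_j=(B_{j1}\ B_{j2})$. The leader chooses $u_1$ to maximize, and the follower chooses $u_2$ to minimize,
\[
\cJ(s,\xi;u)=\E\Big[g(x(T))+\int_s^T\ell(t,x,u)\,dt\Big],\qquad
\ell=\tfrac12\ip{Mx}{x}+\ip{Lu}{x}+\tfrac12\ip{Ru}{u},
\]
where $M(t)$ and $R(t)$ are symmetric. Two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{H1)}] $A_j,B_j,d_j,M,L,R$ are deterministic and H\"older continuous on $[0,T]$, and $g\in C^{1,1}(\R^n)$.
\item[\textbf{H2)}] There is $\lambda>0$ such that $\sum_j\sigma_j\sigma_j^\top\ge\lambda I$ for all $(t,x,u)$.
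\end{itemize}
For $X\in\mathcal S_n$ let $\cR(t,X)=R+\sum_{j=1}^rB_j^\top XB_j$, partitioned like $u$. The sign conditions of \cite{AD} are
\begin{equation}\label{sign}
\cR_{22}\ge\mu I,\qquad \cR^\sharp:=\cR_{11}-\cR_{12}\cR_{22}^{-1}\cR_{12}^\top\le-\mu I,\qquad\mu>0.
\end{equation}
Set
\[
h(t,x,\pi,X,u)=\ip{\pi}{A_0x+B_0u}+\tfrac12\sum_j\ip{X\sigma_j}{\sigma_j}+\ell .
\]
Its Hessian in $u$ is $\cR(t,X)$. Under \eqref{sign}, $H:=\max_{u_1}\min_{u_2}h$ is attained at the unique stationary point $\bar u(t,x,\pi,X)$ of $h$. The Isaacs equation is
\begin{equation}\label{isaacs}
V_t+H(t,x,DV,D^2V)=0,\qquad V(T,\cdot)=g .
\end{equation}
If $V$ is a quadratic polynomial in $x$, its Hessian solves the first Riccati equation of \cite{AD}.

\begin{definition}
An \emph{admissible solution} of \eqref{isaacs} is a locally Lipschitz function $V$ on $[0,T]\times\R^n$, with $V(T,\cdot)=g$, such that:
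a) $DV(t,\cdot)$ is Lipschitz, uniformly in $t$;
b) almost everywhere, $D^2V$ satisfies \eqref{sign} with a fixed $\mu$ and the equation holds.
It is \emph{classical} if $V_t$ and $D^2V$ exist and are locally H\"older continuous on $(0,T)\times\R^n$.
\end{definition}

\begin{rem}\label{R.unique}
There is at most one admissible solution. Given two, $V$ and $\tilde V$, let $u_1(t,x)$ be the maximizer for $V$ and let $u_2(t,x)$ be the best reply to it for $\tilde V$. Then $|u|\le C(1+|x|)$, and $(\partial_t+\mathcal A)(V-\tilde V)\ge0$ a.e., where $\mathcal A$ is the generator of \eqref{state} with this $u$. For large $C'$, the function $\beta=e^{C'(T-t)}(1+|x|^2)^2$ satisfies $(\partial_t+\mathcal A)\beta\le0$. The maximum principle for strong solutions \cite[Chapter VII]{Lieb}, on large cylinders, gives $V-\tilde V\le\eps\beta$ for every $\eps>0$. The reverse inequality is symmetric.
\end{rem}

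For $G\in\mathcal S_n$, let $\cJ_G$ be the cost obtained with $s=0$, $\xi=0$, $d_j=0$ and $g=\frac12\ip{Gx}{x}$. Without mean-field terms, the two conditions of \cite{AD} read as follows.

\smallskip
\noindent\textbf{C1}$(G)$ \emph{There are continuous $K(\cdot),W(\cdot)$ such that $\cJ_G$ is uniformly concave in $u_1$ when $u_2=Kx+Wu_1$.}

\noindent\textbf{C2}$(G)$ \emph{There is a continuous $\Phi(\cdot)$ such that $\cJ_G$ is uniformly convex in $u_2$ when $u_1=\Phi x$.}
\smallskip

In the rest of this section we assume
\begin{equation}\label{sandwich}
G_-\le D^2g\le G_+\ \text{ a.e.},\qquad \text{C1}(G_+)\text{ and C2}(G_-)\text{ hold}.
\end{equation}
By \cite[Corollaries 3.5 and 3.8]{AD}, which go back to \cite{SLY}, the Riccati equations of these two one-player problems have solutions $Y$ and $\Upsilon$ on $[0,T]$, with $Y(T)=G_+$, $\Upsilon(T)=G_-$ and, uniformly in $t$,
\begin{equation}\label{barriers}
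\begin{pmatrix}I\\W\end{pmatrix}^{\!\top}\cR(t,Y(t))\begin{pmatrix}I\\W\end{pmatrix}<0,\qquad \cR_{22}(t,\Upsilon(t))>0 .
\end{equation}
Now $\cR$ is nondecreasing in $X$, and $\ip{\cR^\sharp u_1}{u_1}=\min_{u_2}\ip{\cR u}{u}$ when $\cR_{22}>0$. Hence every $X$ with $\Upsilon(t)\le X\le Y(t)$ satisfies \eqref{sign}, with a fixed $\mu$.

Fix $s<t$ and put $\mathcal U=L^2_w([s,t];\R^m)$. For $e\in\R^n$ and $v\in\mathcal U$, let $z=z^{e,v}$ solve \eqref{state} with $d_j=0$, control $v$ and $z(s)=e$. Define
\[
\mathcal U^-_e=\{v:\ v_2=Kz^{e,v}+Wv_1\},\qquad \mathcal U^+_e=\{v:\ v_1=\Phi z^{e,v}\}.
\]
Completion of squares gives
\begin{equation}\label{squares}
\begin{aligned}
\E\Big[\tfrac12\ip{Y(t)z(t)}{z(t)}+\int_s^t\ell(\cdot,z,v)\Big]&\le\tfrac12\ip{Y(s)e}{e},&&v\in\mathcal U_e^-,\\
\E\Big[\tfrac12\ip{\Upsilon(t)z(t)}{z(t)}+\int_s^t\ell(\cdot,z,v)\Big]&\ge\tfrac12\ip{\Upsilon(s)e}{e},&&v\in\mathcal U_e^+.
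\end{aligned}
\end{equation}
When $e=0$, the discarded square controls $\|z\|^2$ by Gronwall's lemma, and hence $\|v\|^2$. The right-hand sides can then be replaced by $-c_0\|v\|^2$ and $c_0\|v\|^2$, with $c_0>0$ independent of $s,t$.

Let $\mathcal G_t=\{\varphi\in C^{1,1}:\Upsilon(t)\le D^2\varphi\le Y(t)\text{ a.e.}\}$. For $\varphi\in\mathcal G_t$ and a square integrable, $\mathcal F_s$-measurable initial state $\eta$, set
\[
I(u)=\E\Big[\varphi(x(t))+\int_s^t\ell(\cdot,x,u)\Big],\qquad u\in\mathcal U .
\]
Its gradient $\nabla I(u)$ is Lipschitz in $(\eta,u)$, uniformly in $s,t,\varphi$.

\begin{lem}\label{L.crit}
a) $\mathcal U=\mathcal U^+_{e'}+\mathcal U^-_{e''}$ for all $e',e''\in\R^n$.

b) $I$ has a unique critical point $u^*$. For all $u\in\mathcal U$,
\begin{equation}\label{approx}
\|u-u^*\|\le C\|\nabla I(u)\|,\qquad |I(u)-I(u^*)|\le C\|\nabla I(u)\|^2,
\end{equation}
with $C$ independent of $s,t,\varphi,\eta$.
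\end{lem}

\begin{proof}
a) Given $v$, let $z=z^{e'+e'',v}$. Solve the linear equation for the state $z'$, started at $e'$ with $d_j=0$, under the control
\[
v^+=\big(\Phi z',\ v_2-K(z-z')-W(v_1-\Phi z')\big).
\]
Then $v^+\in\mathcal U^+_{e'}$. The control $v-v^+$ produces the state $z-z'$ from $e''$, so it lies in $\mathcal U^-_{e''}$.

b) By Taylor's formula and \eqref{squares},
\begin{equation}\label{cc}
\pm\big(I(u+v)-I(u)-\ip{\nabla I(u)}{v}\big)\ge c_0\|v\|^2,\qquad v\in\mathcal U_0^\pm .
\end{equation}
Let $u'=u+v^++v^-$ with $v^\pm\in\mathcal U^\pm_0$. Estimate $I(u+v^+)-I(u+v^-)$ from below by \eqref{cc} at $u$, and from above by \eqref{cc} at $u'$. This yields
\begin{equation}\label{mono}
\ip{\nabla I(u')-\nabla I(u)}{v^+-v^-}\ge2c_0\big(\|v^+\|^2+\|v^-\|^2\big).
\end{equation}
Let $\Pi^\pm$ be the orthogonal projections onto the closed subspaces $\mathcal U_0^\pm$. By \eqref{mono}, the Lipschitz map
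$(v^+,v^-)\mapsto(\Pi^+\nabla I,-\Pi^-\nabla I)(v^++v^-)$
is strongly monotone on $\mathcal U_0^+\times\mathcal U_0^-$, so it has a zero. By a), $\nabla I$ vanishes there. The first bound in \eqref{approx}, and hence uniqueness, follow from a) and \eqref{mono}. The second bound follows because $\nabla I$ is Lipschitz.
\end{proof}

\begin{thm}\label{T.game}
Assume H1), H2) and \eqref{sandwich}. Let $u^*$ be the critical point of $\cJ(s,\xi;\cdot)$, with state $x^*$, and put $V(s,\xi)=\cJ(s,\xi;u^*)$, $V(T,\cdot)=g$.
\begin{itemize}
\item[i)] Each player can secure $V(s,\xi)$. Namely, $\cJ(s,\xi;u)\le V(s,\xi)$ if $u_2-u_2^*=K(x-x^*)+W(u_1-u_1^*)$, and $\cJ(s,\xi;u)\ge V(s,\xi)$ if $u_1-u_1^*=\Phi(x-x^*)$. If $\cJ$ is also convex in $u_2$, then $u^*$ is an open-loop Stackelberg equilibrium:
\[
\sup_{u_1}\inf_{u_2}\cJ(s,\xi;u)=\cJ(s,\xi;u^*)=\inf_{u_2}\cJ(s,\xi;u_1^*,u_2).
\]
\item[ii)] $V(s,\cdot)\in\mathcal G_s$ for every $s$, and $V$ is the admissible solution of \eqref{isaacs}.
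\end{itemize}
\end{thm}

\begin{proof}
i) The two inequalities follow from \eqref{cc} at $u^*$. The first gives $\inf_{u_2}\cJ\le V$ for every $u_1$. Under convexity, the critical point $u_2^*$ minimizes $\cJ(s,\xi;u_1^*,\cdot)$.

ii) Let $u^{**}$ be the critical point for the initial state $\xi+e$, and let $\pi$ be the partial gradient of $\cJ$ in $\xi$ at $(s,\xi;u^*)$. Write $u^{**}-u^*=v^++v^-$ with $v^+\in\mathcal U_0^+$ and $v^-\in\mathcal U_e^-$. By \eqref{cc}, Taylor's formula and \eqref{squares},
\[
V(s,\xi+e)\le\cJ(s,\xi+e;u^{**}-v^+)=\cJ(s,\xi+e;u^*+v^-)\le V(s,\xi)+\ip{\pi}{e}+\tfrac12\ip{Y(s)e}{e}.
\]
The decomposition in $\mathcal U^+_e+\mathcal U_0^-$ gives the opposite inequality with $\Upsilon(s)$. Hence $DV(s,\xi)=\pi$ and $V(s,\cdot)\in\mathcal G_s$. From \eqref{approx} with $u=0$ we also get $|DV(s,\xi)|\le C(1+|\xi|)$.

By Lemma \ref{L.dp}, $V(s,\xi)$ is the critical value on $[s,t]$ for the terminal cost $V(t,\cdot)$. Lemma \ref{L.short} a) then gives $|V(s,\xi)-V(t,\xi)|\le C(t-s)(1+|\xi|^2)$, so $V$ is locally Lipschitz. Suppose that $DV(t,\cdot)$ is differentiable at $\xi$. Lemma \ref{L.short} b), with $s\uparrow t$, shows that the left time derivative of $V$ at $(t,\xi)$ equals $-H$. Thus \eqref{isaacs} holds a.e. The sign conditions hold because $V(t,\cdot)\in\mathcal G_t$.
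\end{proof}

\section{The Isaacs equation}
From now on \eqref{sandwich} is assumed only where stated.

\subsection{A preliminary result}
We use the Evans--Krylov theorem with H\"older data \cite{Safonov,Wang} in the following form. It applies to strong solutions because they are viscosity solutions \cite{CKS}.

\smallskip
\noindent\textbf{(EK)} \emph{Let $Q\subset\R^{1+n}$ be open. Let $\{a_\omega\}\subset\mathcal S_n$ be a bounded, uniformly positive definite family, and let $\{f_\omega\}$ be bounded in $C^\gamma(Q)$ for some $\gamma>0$. Suppose that $U,U_t,DU,D^2U\in L^\infty(Q)$ and $U_t+\inf_\omega[\tr(a_\omega D^2U)+f_\omega]=0$ a.e. Then $U_t$ and $D^2U$ are locally H\"older continuous in $Q$.}

\begin{prop}\label{P.leg}
Let $V$ be an admissible solution. Suppose that for each $t_0\in(0,T)$ there is $X_0\in\mathcal S_n$ such that $\cR_{22}(t_0,X_0)>0$ and $D^2V(t,x)\ge X_0$ for a.e.\ $(t,x)$ with $t$ near $t_0$. Then $V$ is classical.
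\end{prop}

\begin{proof}
Decrease $X_0$ slightly and restrict $t$ to a small interval around $t_0$. Then, for some $\eps>0$, the function $\tilde V=V-\frac12\ip{X_0x}{x}$ satisfies $\eps I\le D^2\tilde V\le\eps^{-1}I$, and $\cR_{22}(t,X_0)\ge\eps I$. Put
\[
U(t,y)=\max_x\,[\ip xy-\tilde V(t,x)].
\]
This function is locally Lipschitz and has the same Hessian bounds. By interpolation, $DU$ and $D\tilde V$ are locally $\frac12$-H\"older in $t$.

The relations $y=D\tilde V(t,x)$ and $x=DU(t,y)$ define a homeomorphism that is bi-Lipschitz for each fixed $t$. It therefore preserves null sets in both directions. The function $t'\mapsto U(t',y)+\tilde V(t',x)$ is minimal at $t'=t$. Hence, almost everywhere,
\[
U_t=-V_t,\qquad DV=\pi:=y+X_0x,\qquad D^2V=X_0+Z^{-1},\quad\text{where } Z=D^2U .
\]

Insert the identity $\frac12\ip{Z^{-1}\sigma_j}{\sigma_j}=\max_{\zeta_j}[\ip{\zeta_j}{\sigma_j}-\frac12\ip{Z\zeta_j}{\zeta_j}]$ in $h$. For fixed $u_1$, the resulting quadratic function is strictly concave in $\zeta=(\zeta_1,\dots,\zeta_r)$. It is strictly convex in $u_2$ because $\cR_{22}(t,X_0)>0$. We may thus exchange $\min_{u_2}$ and $\max_\zeta$, and \eqref{isaacs} becomes
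\begin{equation}\label{bellman}
U_t=\max_{u_1,\zeta}\Big[f_{u_1,\zeta}(t,y)-\tfrac12\sum_j\ip{D^2U\,\zeta_j}{\zeta_j}\Big],
\end{equation}
where
\[
f_{u_1,\zeta}(t,y)=\min_{u_2}\Big[h(t,x,\pi,X_0,u)+\sum_j\ip{\zeta_j}{\sigma_j(t,x,u)}\Big].
\]

The maximum is attained at $u_1=\bar u_1$, $\zeta_j=Z^{-1}\sigma_j(t,x,\bar u)$. On a bounded cylinder these maximizers are bounded, by \eqref{sign}. They satisfy $\sum_j\zeta_j\zeta_j^\top\ge\lambda\eps^2I$, by H2). So the maximum in \eqref{bellman} may be restricted to a fixed compact set on which this inequality holds. On that set the functions $f_{u_1,\zeta}$ are uniformly H\"older continuous in $(t,y)$. By (EK), $U_t$ and $D^2U$ are locally H\"older continuous, and hence so are $V_t$ and $D^2V$.
\end{proof}

For instance, if $R_{22}>0$, every admissible solution that is convex in $x$ is classical.

\subsection{Sufficient conditions for a classical solution}

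\begin{thm}\label{T.reg}
Assume H1) and H2).
\begin{itemize}
\item[a)] If $B_{j2}\equiv0$ for $2\le j\le r$, every admissible solution of \eqref{isaacs} is classical.
\item[b)] If \eqref{sandwich} holds, the value $V$ of Theorem \ref{T.game} is classical, whatever the matrices $B_{j2}$. Moreover, $dt\otimes d\mathbb P$-a.e.,
\[
u^*(t)=\kappa(t,x^*(t)),\qquad \kappa(t,x):=\bar u\big(t,x,DV(t,x),D^2V(t,x)\big),
\]
and the feedback $\kappa$ is locally H\"older continuous on $(0,T)\times\R^n$.
\end{itemize}
\end{thm}

\begin{proof}
a) Fix $t_0$ and put $B=B_{12}(t_0)$, $R'=R_{22}(t_0)-\frac\mu2I$. For $t$ near $t_0$, the matrices $X=D^2V(t,x)$ are bounded and satisfy $R'+B^\top XB\ge\frac\mu4I$ a.e. Write $\xi=Bv+e$ and apply Young's inequality to the cross term. For a large constant $k$ and all these $X$, we get
\[
\ip{X\xi}{\xi}+\ip{R'v}{v}+k|\xi-Bv|^2\ge0,\qquad \xi\in\R^n,\ v\in\R^{m_2}.
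\]
Hence $\sup_v[-\ip{R'v}{v}-k|\xi-Bv|^2]$ is finite. It is a quadratic form $\ip{X_0\xi}{\xi}$, and $X_0\le X$. Taking $\xi=Bv$ gives $B^\top X_0B\ge-R'$, that is, $\cR_{22}(t_0,X_0)\ge\frac\mu2I$. Proposition \ref{P.leg} applies.

b) By \eqref{barriers} and Theorem \ref{T.game}, Proposition \ref{P.leg} applies with $X_0=\Upsilon(t_0)-\eps I$ for small $\eps>0$. It remains to identify $u^*$.

Fix $t\in(s,T)$. Let $u^{\xi'}$ be the critical point on $[t,t+\theta]$ for the initial state $\xi'$ and the terminal cost $V(t+\theta,\cdot)$. Put $\omega_\theta(\xi')=\theta^{-1}\|u^{\xi'}-\kappa(t,\xi')\|^2$. Lemma \ref{L.short} and the continuity of $D^2V$ give $\omega_\theta(\xi')\le C(1+|\xi'|^2)$ and $\omega_\theta(\xi')\to0$ as $\theta\downarrow0$. By Lemma \ref{L.dp}, approximating $x^*(t)$ by simple random variables,
\[
\frac1\theta\,\E\int_t^{t+\theta}|u^*(t')-\kappa(t,x^*(t))|^2\,dt'=\E\,\omega_\theta(x^*(t))\longrightarrow0 .
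\]
Lebesgue's differentiation theorem in $L^2(\Omega)$ gives the claim.
\end{proof}

\subsection{A nonclassical solution satisfying the sign conditions}
Write $x=(a,b)\in\R^6\times\R^6$, and split $X\in\mathcal S_{12}$ into $6\times6$ blocks $X_{ik}$. Put
\[
\Gamma(X)=X_{11}+X_{22},\qquad\Lambda(X)=X_{12}-X_{21},\qquad
\nu(X)=\big(\tfrac12\tr(X_{11}-X_{22}),\ \tr X_{12}\big)\in\R^2 .
\]
For a skew-symmetric $6\times6$ matrix $S$ let $|S|^2=\sum_{i<k}S_{ik}^2$. Given $\eps\in(0,1)$, define the quadratic form
\[
\mathcal E(X)[S]=(1-\eps)\tr\big(S^\top\Gamma(X)S\big)+\big(\eps\tr X-2-\tfrac92\eps\big)|S|^2 .
\]
On the open set $\mathcal O=\{X:\mathcal E(X)>0\}$ consider the smooth function
\[
\tau(X)=\tfrac12\tr X+\min_S\big\{\tr(S^\top\Lambda(X))+\mathcal E(X)[S]\big\}.
\]
Two groups act on $x$, and by conjugation on $X$. The group $O(6)$ acts simultaneously on $a$ and $b$, and preserves $\mathcal O$, $\tau$ and $\nu$. The group $SO(2)$ multiplies $a+\mathrm ib$ by a unit complex number. It preserves $\Gamma$ and $\Lambda$, hence $\mathcal O$ and $\tau$, and it rotates $\nu$ by the double angle.

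The first lemma shows that $\tau+\ip y\nu$, for $|y|\le1$, is the Hamiltonian of a follower who controls $S$.

\begin{lem}\label{L.sos}
For $y\in\R^2$ with $|y|\le1$, and $\alpha\in\R$, set
\[
Q_y(X;\alpha,S)=\alpha^2\big(\tfrac12\tr X+\ip y{\nu(X)}\big)+\alpha\tr(S^\top\Lambda(X))+\mathcal E(X)[S].
\]
There are finitely many linear maps $(\alpha,S)\mapsto\beta_j\in\R^{12}$ such that
\[
Q_y(X;\alpha,S)=\sum_j\ip{X\beta_j}{\beta_j}-\big(2+\tfrac92\eps\big)|S|^2\qquad\text{for all }X.
\]
If $|y|<1$ and $\alpha=1$, then $\sum_j\beta_j\beta_j^\top>0$.
\end{lem}

\begin{proof}
Using $SO(2)$, assume $y=(y_1,0)$, and put $\gamma_\pm=(1\pm y_1)/2$. Evaluated at $X=xx^\top$, the part of $Q_y$ that is linear in $X$ equals
\[
\gamma_+|\alpha a+Sb|^2+\gamma_-|\alpha b-Sa|^2+\gamma_+|Sa|^2+\gamma_-|Sb|^2+\eps\big(|S\wedge a|^2+|S\wedge b|^2\big),
\]
where
\[
|S\wedge a|^2:=|S|^2|a|^2-|Sa|^2=\sum_{i<k<l}(S_{ik}a_l+S_{kl}a_i+S_{li}a_k)^2 .
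\]
This is a sum of squares $\sum_j\ip{\beta_j}{x}^2$, and the matrices $xx^\top$ span $\mathcal S_{12}$. If $\gamma_\pm>0$ and $\alpha=1$, the sum vanishes only for $x=0$.
\end{proof}

Let $\Sigma$ be the unit sphere of $\R^{12}$ and
\[
g_0(x)=\frac12\Big(|x|^2-\frac{|a|^2|b|^2-\ip ab^2}{|x|^2}\Big).
\]

\begin{lem}\label{L.seed}
For all sufficiently small $\eps>0$ the following hold.
\begin{itemize}
\item[a)] $D^2g_0(\Sigma)\subset\mathcal O$. The map $\nu_0:=\nu\circ D^2g_0$ sends $\Sigma$ into the closed disc of radius $5/2$ and separates the $O(6)$-orbits in $\Sigma$.
\item[b)] On a neighbourhood of this disc there is a smooth function $\chi$, with $D^2\chi>0$ and $|D\chi|<1$, such that $F:=\tau+\chi\circ\nu$ vanishes on $D^2g_0(\Sigma)$.
\end{itemize}
\end{lem}

\begin{proof}
By the singular value decomposition, the two groups move any $x\in\Sigma$ to $a=\sqrt p\,e_1$, $b=\sqrt q\,e_2$, with $p+q=1$. Put $\delta=pq$. At this point, differentiation gives the blocks of $X=D^2g_0(x)$:
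\begin{gather*}
X_{11}=(1-q^2)I+bb^\top+4q^2aa^\top,\qquad X_{22}=(1-p^2)I+aa^\top+4p^2bb^\top,\\
X_{12}=ba^\top-4\delta\,ab^\top .
\end{gather*}
Consequently
\[
\tr X_{11}=6+q-2q^2-4q^3,\quad \tr X=7+16\delta,\quad \tr X_{12}=0,\quad\Lambda=(1+4\delta)(ba^\top-ab^\top).
\]
The matrix $\Gamma$ is diagonal, with entries $\Gamma_i\ge1$ and $\Gamma_1+\Gamma_2=3+8\delta$. So $\mathcal E(X)$ is diagonal in the coordinates $S_{ik}$, with coefficients
\[
(1-\eps)(\Gamma_i+\Gamma_k)+\eps(7+16\delta)-2-\tfrac92\eps\ \ge\ \tfrac\eps2 .
\]
Hence $X\in\mathcal O$. Only $S_{12}$ contributes to the minimum that defines $\tau$. We obtain $\nu=(\nu_1,0)$ and
\begin{equation}\label{curve}
\tau+\nu_1=\psi_\eps(q),\qquad\tau-\nu_1=\psi_\eps(1-q),
\end{equation}
where, with $\delta=q(1-q)$,
\[
\psi_\eps(q)=6+q-2q^2-4q^3-\frac{\delta(1+4\delta)^2}{1-\frac\eps2+8(1+\eps)\delta}.
\]

For $\eps=0$ we have $\psi_0=6-q^2-4q^3-k(\delta)$, where $k(\delta)=16\delta^3/(1+8\delta)$. Here
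\[
k''=4-\frac4{(1+8\delta)^3}\ge0,\qquad k'\le\frac{48\delta^2}{1+8\delta}\le6\delta\le6q .
\]
Therefore $\psi_0''=-2-24q-(1-2q)^2k''+2k'\le-2$ on $[0,1]$, and $\psi_\eps''<0$ there for small $\eps$. In addition, $\psi_\eps'(0)=1-(1-\frac\eps2)^{-1}<0$. Thus
\begin{equation}\label{key}
\psi_\eps'<0\quad\text{and}\quad\psi_\eps''<0\qquad\text{on a neighbourhood of }[0,1].
\end{equation}

By \eqref{curve} and \eqref{key}, $\nu_1$ is odd about $q=\frac12$ and has negative derivative. It runs from $\frac52$ to $-\frac52$. The vector $\nu(xx^\top)$ equals $(\frac12-q,0)$ at our point and rotates with $\nu_0(x)$. So $\nu_0(x)$ determines $\nu(xx^\top)$, hence the Gram matrix of $(a,b)$, hence the $O(6)$-orbit. This proves a).

Since $\tau$ is even about $q=\frac12$, we can write $\tau=-\chi_0(\nu_1)$ with $\chi_0$ even and analytic. From \eqref{curve},
\[
\chi_0'(\nu_1)=\frac{1-\varrho}{1+\varrho},\qquad\varrho(q)=\frac{\psi_\eps'(q)}{\psi_\eps'(1-q)} .
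\]
By \eqref{key}, $\varrho>0$ and $\varrho'>0$. Hence $|\chi_0'|<1$ and $\chi_0''>0$. The function $\chi(\nu)=\chi_0(|\nu|)$ has the properties required in b).
\end{proof}

Fix such an $\eps$. The operator $F$ is a maximum over $y$ of the functions $\tau+\ip y\nu$ minus a cost that is not quadratic in $y$. We now replace $F$ by a rational operator and correct $g_0$ accordingly.

\begin{lem}\label{L.exact}
There are an integer $N$, a number $\lambda>0$, functions $\phi_i=\tau+\ip{y_i}{\nu}+c_i$ with $|y_i|<1$ and $c_i\in\R$, and a function $g_1\in C^2(\R^{12}\setminus\{0\})$, with the following properties. The function $g_1$ is positively homogeneous of degree two and its Hessian is not constant. Every $X\in D^2g_1(\Sigma)$ lies in $\mathcal O$ and satisfies
\begin{equation}\label{rational}
\phi_i(X)<0\quad(1\le i\le N),\qquad\sum_{i=1}^N\frac{N^{-2}}{-\phi_i(X)}+\lambda\tr X=1 .
\end{equation}
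\end{lem}

\begin{proof}
We identify a function $v$ on $\Sigma$ with its homogeneous extension of degree two. ``Invariant'' refers to $O(6)$.

\emph{Step 1: linearization.} By the envelope theorem, $DF(X)$ is the matrix $\sum_j\beta_j\beta_j^\top$ of Lemma \ref{L.sos}, taken with $y=D\chi(\nu(X))$, $\alpha=1$ and the minimizing $S$. It is positive definite. Hence
\[
\mathcal Lv=\tr\big(DF(D^2g_0)\,D^2v\big)\big|_\Sigma
\]
is an elliptic operator on $\Sigma$ with smooth coefficients. It commutes with $O(6)$.

Let $\eta_1,\dots,\eta_l$ be a basis of the invariant part of $\ker\mathcal L^*$. By Lemma \ref{L.seed} a) and the Stone--Weierstrass theorem, polynomials in $\nu_0$ are dense among the invariant continuous functions. So there are polynomials $\vartheta_1,\dots,\vartheta_l$ on $\R^2$ with $\int_\Sigma\vartheta_i(\nu_0)\eta_k=\delta_{ik}$.

For an invariant H\"older function $f$, put $\vartheta_f=\sum_i(\int_\Sigma f\eta_i)\vartheta_i$. Averaging over $O(6)$ shows that $f-\vartheta_f(\nu_0)$ is orthogonal to all of $\ker\mathcal L^*$. There is thus a unique $v_f\perp\ker\mathcal L$ such that
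\begin{equation}\label{lin}
\mathcal Lv_f+\vartheta_f(\nu_0)=f .
\end{equation}
It is invariant and depends linearly on $f$. Schauder's estimates give $\|v_f\|_{C^{2,\gamma}(\Sigma)}\le C_\gamma\|f\|_{C^\gamma(\Sigma)}$ for every $\gamma\in(0,1)$.

\emph{Step 2: approximation of $\chi$.} In the domain of $\chi$, choose closed discs $\mathbb D'\subset\operatorname{int}\mathbb D$ centred at $0$, with radii larger than $5/2$. Choose a compact neighbourhood $\Theta$ of $0$ in the span of the $\vartheta_i$ such that, for $\vartheta\in\Theta$, the function $\chi+\vartheta$ is convex on $\mathbb D$ with gradient of norm less than $1$. Let $l_i^\vartheta$, $i\ge1$, be its tangent affine functions at a fixed dense sequence of points of $\mathbb D$.

For $\kappa<1$, let $\chi_N^\vartheta(\nu,\kappa)$ be the unique root $z>\max_{i\le N}l_i^\vartheta(\nu)$ of
\begin{equation}\label{soft}
\sum_{i=1}^N\frac{N^{-2}}{z-l_i^\vartheta(\nu)}=1-\kappa .
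\end{equation}
It is smooth in $(\nu,\kappa,\vartheta)$. For $\kappa=0$ it is convex in $\nu$, because the left-hand side of \eqref{soft} is convex in $(z,\nu)$ and decreasing in $z$. Moreover,
\[
\max_{i\le N}l_i^\vartheta<\chi_N^\vartheta(\cdot,0)\le\max_{i\le N}l_i^\vartheta+\frac1N .
\]
So $\chi_N^\vartheta(\cdot,0)\to\chi+\vartheta$ uniformly on $\mathbb D\times\Theta$. By convexity, and since the limits are bounded in $C^2$, the gradients in $\nu$ converge uniformly on $\mathbb D'\times\Theta$. Put
\[
F_N^\vartheta(X)=\tau(X)+\chi_N^\vartheta\big(\nu(X),\lambda_N\tr X\big).
\]
The difference $F_N^\vartheta-F-\vartheta\circ\nu$ does not involve $\tau$. Choose the numbers $\lambda_N>0$ small enough. Then this difference tends to $0$ in $C^1$, uniformly in $\vartheta\in\Theta$, on a fixed bounded convex neighbourhood of $D^2g_0(\Sigma)$ contained in $\nu^{-1}(\mathbb D')$.

\emph{Step 3: fixed point.} Let $\mathcal B$ be the set of invariant $f$ with $\|f\|_{C^{1/2}(\Sigma)}\le\rho$, and put $X_f=D^2(g_0+v_f)|_\Sigma$. For small $\rho$ and all $f\in\mathcal B$, we have $\vartheta_f\in\Theta$, and $X_f$ is nonconstant with values in $\mathcal O$ and in the neighbourhood above. Since $F$ is smooth and $F(D^2g_0)=0$, equation \eqref{lin} gives
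\[
\big\|(F+\vartheta_f\circ\nu)(X_f)-f\big\|_{C^{1/2}}\le C\rho^2 .
\]
Fix $\rho$ with $C\rho^2\le\rho/2$. The functions $X_f$ are bounded in $C^{1/2}$. By Step 2 we can fix $N$ such that
\[
\big\|(F_N^{\vartheta_f}-F-\vartheta_f\circ\nu)(X_f)\big\|_{C^{1/2}}\le\rho/2\qquad\text{for all }f\in\mathcal B .
\]
Thus $\Psi(f)=f-F_N^{\vartheta_f}(X_f)$ maps $\mathcal B$ into itself.

The set $\mathcal B$ is convex and compact in $C^{1/4}(\Sigma)$, and $\Psi$ is continuous in that norm by Step 1 with $\gamma=1/4$. Schauder's fixed point theorem gives $f$ with $F_N^{\vartheta_f}(X_f)=0$. This says that $z=-\tau(X_f)$ is the root in \eqref{soft}. We obtain \eqref{rational} with $g_1=g_0+v_f$, $\phi_i=\tau+l_i^{\vartheta_f}\circ\nu$ and $\lambda=\lambda_N$.
\end{proof}

These three lemmas yield the main result.

\begin{thm}\label{T.sing}
There are integers $m_1,m_2,r$, constant $B_j$ and $d_j$ satisfying H2), and a function $g\in C^{1,1}(\R^{12})\cap C^2(\R^{12}\setminus\{0\})$ such that, for every $T>0$, the game
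\[
dx=\sum_{j=1}^r(B_ju+d_j)\,dw_j,\qquad
\cJ=\E\Big[g(x(T))+\frac12\int_s^T\big(|u_2|^2-|u_1|^2\big)\,dt\Big]
\]
has the following properties.
\begin{itemize}
\item[i)] $V(t,x)=g(x)$ is the admissible solution of \eqref{isaacs}. In particular, its Hessian is bounded and satisfies \eqref{sign} uniformly.
\item[ii)] C1$(G)$ and C2$(G)$ hold for every $G=D^2g(x)$, $x\neq0$.
\item[iii)] $g$ is not twice differentiable at $0$. Hence $V$ is not classical.
\end{itemize}
\end{thm}

\begin{proof}
With the data of Lemma \ref{L.exact}, let $u_1=(\alpha_1,\dots,\alpha_N)$, $u_2=(S_1,\dots,S_N)$ and
\[
2h_1(X,u)=\sum_{i=1}^N\Big[Q_{y_i}(X;\alpha_i,S_i)+c_i\alpha_i^2+\frac{2\alpha_i}N\Big]+\lambda\tr X-1 .
\]
By Lemma \ref{L.sos}, $2h_1$ equals $\sum_j\ip{X\sigma_j(u)}{\sigma_j(u)}$ plus a quadratic polynomial in $u$, for finitely many affine maps $\sigma_j$. Twelve of these maps are the constants $\sqrt\lambda\,e_1,\dots,\sqrt\lambda\,e_{12}$, so H2) holds.

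Let $X\in D^2g_1(\Sigma)$. The follower's block of $D_u^2h_1$ is a direct sum of copies of $\mathcal E(X)>0$. Minimizing over $u_2$ leaves
\[
\sum_{i=1}^N\Big[\phi_i(X)\alpha_i^2+\frac{2\alpha_i}N\Big]+\lambda\tr X-1 .
\]
So the Schur complement is $\operatorname{diag}(\phi_i(X))<0$. The sign conditions hold, uniformly by compactness, and \eqref{rational} says that $\max_{u_1}\min_{u_2}h_1(X,u)=0$.

It remains to normalize the cost. Fix $X_*\in D^2g_1(\Sigma)$ and let $u_*$ be the stationary point of $h_1(X_*,\cdot)$. As in \cite[Remark 2.2]{AD}, factor the Hessian of this function as $\mathbb V^\top\operatorname{diag}(-I,I)\mathbb V$, with $\mathbb V$ invertible and block lower triangular. In the new control $\tilde u=\mathbb V(u-u_*)$,
\[
h_1(X,u)=\tfrac12\sum_j\ip{(X-X_*)\sigma_j}{\sigma_j}+\tfrac12\big(|\tilde u_2|^2-|\tilde u_1|^2\big),\qquad\sigma_j=:B_j\tilde u+d_j .
\]
A block lower triangular change of control preserves both the sign conditions and the max--min. So i) holds for $g=g_1-\frac12\ip{X_*x}{x}$, with $g(0)=0$. Uniqueness is Remark \ref{R.unique}.

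By It\^o's isometry, $\cJ_G=\frac12\E\int_0^T\ip{\cR(G)u}{u}\,dt$. Hence ii) holds with $K=0$, $\Phi=0$ and $W=-\cR_{22}^{-1}\cR_{12}^\top$.

Finally, $Dg$ is positively homogeneous of degree one. If it were differentiable at $0$, it would be linear. This is impossible because $D^2g_1$ is not constant.
\end{proof}

\begin{rem}
The function $g$ also satisfies the usual verification identity. By H2) and the occupation time formula, the state spends zero time at the origin. It\^o's formula, applied to mollifications of $g$, then gives for every admissible control
\[
\cJ(s,\xi;u)=g(\xi)+\frac12\E\int_s^T\ip{\cR(D^2g(x))(u-\bar u)}{u-\bar u}\,dt,
\]
where $\bar u$ is evaluated at $D^2g(x(t))$. This is the counterpart of \cite[Lemma 2.1]{AD}.
\end{rem}

\section{Conclusion}
For quadratic terminal costs, global solvability with the sign conditions is equivalent to C1 and C2 \cite{AD}. For non-quadratic ones the two requirements separate. Under H1) and H2), the matrix bounds \eqref{sandwich} always give a classical value function. The sign conditions make a solution with bounded Hessian classical when the follower controls one noise, but not in general.

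We have not determined the least number of follower-controlled noises that allows a singularity: in Theorem \ref{T.sing} this number is finite but not computed. Nor do we know whether a singularity can occur under the stronger saddle-point conditions $\cR_{11}<0<\cR_{22}$. The extension of Theorem \ref{T.reg} to mean-field terms is also left open.

\section{Appendix}
Here \eqref{sandwich} is assumed, and $I$ is the functional of Lemma \ref{L.crit}. Its gradient is given by the usual adjoint equation:
\begin{equation}\label{adjoint}
\begin{gathered}
\nabla I(u)=B_0^\top y+\sum_jB_j^\top\zeta_j+L^\top x+Ru,\\
dy=-\Big(A_0^\top y+\sum_jA_j^\top\zeta_j+Mx+Lu\Big)dt'+\sum_j\zeta_j\,dw_j,\qquad y(t)=D\varphi(x(t)).
\end{gathered}
\end{equation}
From Theorem \ref{T.game} we use only that $V(t,\cdot)\in\mathcal G_t$ and $|DV(t,\xi)|\le C(1+|\xi|)$. Both were proved without the lemmas below.

\begin{lem}\label{L.dp}
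a) The critical point $u^\eta$ of $I$ is Lipschitz in the initial state $\eta$. For deterministic $\xi$, $u^\xi$ is adapted to the increments of $w$ after $s$. If $\eta=\sum_i\xi_i1_{\Omega_i}$ for a finite $\mathcal F_s$-measurable partition, then $u^\eta=\sum_iu^{\xi_i}1_{\Omega_i}$.

b) Let $u^*$ be as in Theorem \ref{T.game}, and let $s\le t_1<t_2\le T$. Then $u^*|_{[t_1,t_2]}$ is the critical point for the initial state $x^*(t_1)$ and the terminal cost $V(t_2,\cdot)$. If $t_1=s$, the critical value is $V(s,\xi)$.
\end{lem}

\begin{proof}
a) The Lipschitz property follows from \eqref{approx}. Lemma \ref{L.crit} holds equally in the filtration of the increments after $s$. By \eqref{adjoint}, the critical point found there remains critical in the full filtration. The same formula shows that the pasted control is critical.

b) The restriction of a critical point to a final subinterval is critical, so we may take $t_1=s$ and $t_2<T$. Let $I$ be the functional on $[s,t_2]$ with $\varphi=V(t_2,\cdot)$. Extend a control $v$ on $[s,t_2]$ to a control $\hat v$ on $[s,T]$, using the critical point from the state reached at $t_2$. By a) and the density of simple random variables, $\cJ(s,\xi;\hat v)=I(v)$. The map $v\mapsto\hat v$ is Lipschitz and sends $v^*=u^*|_{[s,t_2]}$ to $u^*$. Hence $I(v)=V(s,\xi)+O(\|v-v^*\|^2)$, which proves both claims.
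\end{proof}

\begin{lem}\label{L.short}
Let $u^*$ be the critical point of $I$ on $[s,t]$ for $\varphi=V(t,\cdot)$ and the initial state $\xi\in\R^n$. Put $\theta=t-s$.

a) $\|u^*\|^2+|I(u^*)-\varphi(\xi)|\le C\theta(1+|\xi|^2)$.

b) Let $s,t\to t_0$ along a sequence. Suppose that $D\varphi(\xi)\to\pi$ and that
\[
\theta^{-1/2}\big(D\varphi(\xi+\sqrt\theta\,e)-D\varphi(\xi)\big)\to Xe\qquad\text{for all }e\in\R^n,
\]
where $\Upsilon(t_0)\le X\le Y(t_0)$. Then, with $\bar u=\bar u(t_0,\xi,\pi,X)$,
\[
\|u^*-\bar u\|^2=o(\theta),\qquad I(u^*)=\varphi(\xi)+\theta H(t_0,\xi,\pi,X)+o(\theta).
\]
\end{lem}

\begin{proof}
b) Apply the constant control $\bar u$. Put $\bar\sigma_j=\sigma_j(t_0,\xi,\bar u)$ and $\Delta w_j=w_j(t)-w_j(s)$. Then
\[
x(t)-\xi=\sum_j\bar\sigma_j\Delta w_j+o(\sqrt\theta)\ \text{ in }L^2,\qquad
\E[x(t)-\xi]=\theta\big(A_0(t_0)\xi+B_0(t_0)\bar u\big)+o(\theta).
\]
The gradients $D\varphi$ are uniformly Lipschitz, so dominated convergence gives
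\[
D\varphi(x(t))=D\varphi(\xi)+\sum_jX\bar\sigma_j\Delta w_j+o(\sqrt\theta)\quad\text{in }L^2 .
\]
In the same way, Taylor's formula in integral form gives $I(\bar u)=\varphi(\xi)+\theta H(t_0,\xi,\pi,X)+o(\theta)$.

The pair
\[
y^0=D\varphi(\xi)+\sum_jX\bar\sigma_j\big(w_j(\cdot)-w_j(s)\big),\qquad\zeta^0_j=X\bar\sigma_j
\]
solves the adjoint equation up to two errors. The terminal error is $o(\sqrt\theta)$ in $L^2$, and the time integral of the norm of the drift error is $O(\theta)$ in $L^2$. The standard estimate for linear backward equations yields
\[
\|y-\pi\|+\sum_j\|\zeta_j-X\bar\sigma_j\|=o(\sqrt\theta).
\]
Since $\bar u$ is stationary for $h$, \eqref{adjoint} gives $\|\nabla I(\bar u)\|=o(\sqrt\theta)$. Both claims now follow from \eqref{approx}.

a) Repeat the argument with the control $0$ and the pair $(y^0,\zeta^0)=(D\varphi(\xi),0)$. It gives $\|\nabla I(0)\|^2+|I(0)-\varphi(\xi)|\le C\theta(1+|\xi|^2)$, and \eqref{approx} applies again.
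\end{proof}

\end{document}
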